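\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Efficient estimation of intervention effects in continuous time with one correct low-entropy nuisance model at each instant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust estimators for time-to-event data involve two nuisance parameters: the conditional mean of the outcome given the current history, and the intensity of being censored or leaving the treatment regime. Efficiency theory in continuous time usually requires convergence rates for both. We construct an estimator that needs, at each instant, a correct working model for only one of them. Covariates may be time-dependent, and the set of instants at which each model is correct is unknown and may be any subset of the follow-up period. We assume sequential ignorability, a bounded outcome, a known bound on the intensity, and working models with known $\delta$-nets of log-size $O(\delta^{-p})$, $p<2$. Unless the number of switches between the models is bounded, the outcome working model must also have bounded total drift. The estimator is then uniformly root-$n$ consistent and is asymptotically linear at every distribution, with the nonparametric efficient influence function. Its Wald intervals are uniformly valid when the outcome variance is bounded away from zero. Not knowing the set of instants adds at most $n^{-2/3}$, up to logarithms, to the remainder. The results extend to working models of bounded sectional variation under any covariate distribution. They can fail if $p>2$, or if the identity of the correct model varies arbitrarily with the covariates. The estimator is explicit, but its computational cost is exponential.
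\end{abstract}

\noindent\textbf{Keywords:} survival analysis, sequential double robustness, efficient estimation, time-dependent confounding, sectional variation, defensive forecasting

\section{Introduction}

Doubly robust methods are now a standard way to estimate treatment effects from censored data. Rytgaard, Eriksson and van der Laan (2021) developed a targeted maximum likelihood estimator of the risk under a baseline intervention, for event times in continuous time. Their efficiency argument assumes that the event hazard, the censoring hazard and the treatment mechanism all have bounded sectional variation, so that the highly adaptive lasso (van der Laan, 2017) estimates each faster than $n^{-1/4}$. Related continuous-time results also impose a joint rate condition on the nuisance estimators (Westling et al., 2021; Rytgaard, Gerds and van der Laan, 2022; Ying, 2023). When one model fails, double robustness preserves consistency, but these arguments no longer give a root-$n$ rate or a confidence interval.

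The remainder of such estimators is an integral over time of a product of two errors. It vanishes as soon as one of the errors is zero at each instant. In discrete time, this leads to sequential double robustness (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017; see Qiu et al., 2025, for scheduled visits). Westling et al.\ (2021) state a related time-wise condition for consistency in continuous time. We ask whether one correct model at each instant is enough for efficiency and for uniformly valid confidence intervals. There are two obstacles. The unmodeled nuisance parameter cannot be estimated at any rate, and the set of instants at which a given model is correct is itself an unknown of infinite entropy.

We show that the answer is affirmative under sequential ignorability and bounded intensities, with an entropy condition on the working models and a drift condition on the outcome working model. Theorem~\ref{thm:main} is a finite-sample bound that allows time-dependent covariates and does not depend on the set of instants. Theorem~\ref{thm:clt} gives uniformly valid Wald intervals. In the setting of Rytgaard, Eriksson and van der Laan (2021), with bounded hazards and positivity, one estimator is efficient if the event hazards have bounded sectional variation, or if the treatment and censoring mechanisms do, or under any time-wise mixture in the sense of Corollary~\ref{cor:hal}. Proposition~\ref{prop:lower} shows that the entropy exponent $2$ cannot be raised, and that arbitrary switching over time cannot be replaced by arbitrary switching over covariates.

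The closest earlier results concern a single treatment decision or discrete time. Doubly robust asymptotic linearity is obtained by van der Laan (2014), Benkeser et al.\ (2017), D\'iaz (2019), Bonvini et al.\ (2024) and van der Laan, Luedtke and Carone (2024), under further conditions on the fitted nuisance functions. Bradic, Wager and Zhu (2019) treat sparse models. Balancing weights remove the need for a treatment model when the outcome model is known to be the correct one. This is shown by Hirshberg and Wager (2021) for Donsker classes, by Pham et al.\ (2023) for discrete-time survival with baseline covariates, and by Viviano and Bradic (2021) for linear longitudinal models. For static problems, Gu et al.\ (2026) obtain a remainder equal to the approximation error plus the squared stochastic error of the outcome model. Our bound has a term of that form for each working model. We know of no earlier root-$n$ result that allows the correct nonparametric model to alternate over an unrestricted set of times.

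Our estimator is an online one-step estimator (Luedtke and van der Laan, 2016). Its nuisance values are chosen by feedback along each subject's trajectory, so that many score equations are approximately solved at once. The principle of forecasting so as to defeat a mixture of tests comes from Blackwell (1956), Foster and Vohra (1998) and Vovk, Takemura and Shafer (2005). We use the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), and chaining over experts as in Cesa-Bianchi and Lugosi (1999). The new ingredients are the continuous-time feedback rule and a multiscale argument for the unknown set of instants.

\section{Setting and notation}\label{sec:setting}

Time runs over $[0,1]$. Let $X(t)$ be the history that a subject would have at time $t$ under the treatment regime of interest and no censoring. Let $\xi\in[0,1]$ be the corresponding outcome. The process $X$ is jointly measurable, with values in a countably generated space $\X$. It is a history in the sense that $t$ and $X(s)$, $s\le t$, are measurable functions of $X(t)$, jointly in $s$. It may contain time-dependent covariates of any kind. For a measurable function $f$ on $\X$ we write $f(t)=f(X(t))$, and we call such processes adapted. Put
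\[
\|f\|_p^p=\EE\int_0^1|f(t)|^p\,dt=\int|f|^p\,d\mu ,
\]
which defines a probability measure $\mu$ on $\X$. The truncation of $y$ to $[a,b]$ is written $[y]_a^b$.

The exit time $C$ is the first time at which the subject is censored or leaves the regime. Let $N(t)=\1\{C\le t\}$, $Y(t)=\1\{C\ge t\}$ and $R=\1\{C>1\}$. We observe $n$ independent copies of $O=(X(C\wedge1),R,R\xi)$.

\begin{assumption}[Ignorability and positivity]\label{ass:car}
For a known $B\ge1$ and a measurable $\alpha:\X\to[0,B]$,
\[
P\{C>t\mid X(\cdot),\xi\}=G(t):=\exp\Big(-\int_0^t\alpha(s)\,ds\Big),\qquad t\in[0,1].
\]
\end{assumption}

The nuisance parameters are the exit intensity $\alpha$ and the outcome regression $Q:\X\to[0,1]$, a measurable version of $Q(t)=\EE\{\xi\mid X(t)\}$.

\begin{remark}[Baseline treatment and competing risks]\label{rem:embed}
Consider covariates $L\in\R^d$, a treatment $A\in\{0,1\}$ with $\pi(a\mid L)\ge\eta$, an event time $T$ of type $\Delta\in\{1,2\}$, and a censoring hazard $\lambda^c$. Assume consistency, no unmeasured confounding and conditionally independent censoring. Fix $a$ and a known stochastic intervention $\pi^*$, and take
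\[
\xi=\xi^a=\pi^*(a\mid L)\,\1\{T^a\le\tau,\ \Delta^a=1\}.
\]
Use the clock $[-1,\tau]$, later rescaled to $[0,1]$. The history consists of $t$, $L$, and the time and type of any event before $t$. A subject with $A\ne a$ is given an exit time drawn uniformly from $(-1,0)$. A subject with $A=a$ exits if censored before the event. Then
\[
\alpha(t)=\frac{1-\pi(a\mid L)}{1-(t+1)\{1-\pi(a\mid L)\}}\quad(t<0),\qquad
\alpha(t)=\1\{T^a\ge t\}\lambda^c(t\mid a,L)\quad(t\ge0).
\]
The first expression is at most $1/\eta$, so Assumption~\ref{ass:car} holds if $\lambda^c$ is bounded. Treatment decisions at later fixed times can be represented in the same way.
\end{remark}

\section{Target of estimation}

The target is $\psi=\EE\xi$. In Remark~\ref{rem:embed}, summing over $a$ gives the intervention-specific risk $\Psi_\tau$, and the difference between two such risks gives the average treatment effect.

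Let $g$ be bounded and adapted, and let $v(t)=v(0)+\int_0^tv'$, with $v(0)$ constant and $v'$ bounded and adapted. Define
\[
\Phi(v,g)=R\,v(1)\,\xi+\int_0^1vg\,dN-\int_0^1Yg\,v'\,dt .
\]
Since $G(1)v(1)=v(0)+\int G(v'-\alpha v)\,dt$, the conditional mean of $\Phi(v,g)$ given $(X(\cdot),\xi)$ is $v(0)\xi+\int G(v'-\alpha v)(\xi-g)\,dt$. Hence
\begin{equation}\label{eq:identity}
\EE\,\Phi(v,g)=v(0)\psi+\EE\int_0^1G\,(v'-\alpha v)(Q-g)\,dt .
\end{equation}
For adapted $\hat\alpha\in[0,B]$ and $\hat Q\in[0,1]$, put $w(t)=\exp\int_0^t\hat\alpha$. The augmented inverse probability weighted outcome is
\[
\varphi(\hat\alpha,\hat Q)=\Phi(w,\hat Q)=R\,w(1)\,\xi+\int_0^1w\hat Q\,(dN-Y\hat\alpha\,dt).
\]
The efficient influence function in the nonparametric model is $D^*=\varphi(\alpha,Q)-\psi$ (Robins and Rotnitzky, 1992). We call an estimator efficient at $P$ if $\hat\psi_n-\psi=\mathbb P_nD^*+o_P(n^{-1/2})$. By \eqref{eq:identity}, the second-order remainder is
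\begin{equation}\label{eq:remainder}
\EE\,\varphi(\hat\alpha,\hat Q)-\psi=-\EE\int_0^1Gw\,(\alpha-\hat\alpha)(Q-\hat Q)\,dt .
\end{equation}

\section{Efficient estimation}

\subsection{Conditions on the nuisance parameters}

Below, $Q^*:\X\to[0,1]$ and $\alpha^*:\X\to[0,B]$ are unknown members of the two working models.

\begin{assumption}[One correct model at each instant]\label{ass:switch}
There is a set $\T\subset[0,1]$ such that $Q(t)=Q^*(t)$ almost surely for each $t\in\T$, and $\alpha(t)=\alpha^*(t)$ almost surely for each $t\notin\T$.
\end{assumption}

\begin{assumption}[Few switches or bounded drift]\label{ass:drift}
For a constant $\Gamma$, at least one of the following holds.
\begin{enumerate}
\item[(a)] The complement of $\T$ is a union of at most $\Gamma$ intervals.
\item[(b)] There is a nondecreasing $\gamma:[0,1]\to[0,\Gamma]$ such that, for all $s<t$,
\[
\big\|\EE\{Q^*(t)\mid X(s)\}-Q^*(s)\big\|_{L_2(P)}\le\gamma(t)-\gamma(s).
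\]
\end{enumerate}
\end{assumption}

Ordinary double robustness is the case $\T=\emptyset$ or $\T=[0,1]$, where (a) holds with $\Gamma=1$. Condition (b) does not involve $\T$. It holds if $Q^*$ is a function of time and of a jump process with bounded intensity, and is Lipschitz in time. By It\^o's formula, it also holds if $Q^*$ has two bounded derivatives in time and in a diffusion with bounded coefficients. Note that Assumption~\ref{ass:switch} concerns the conditional risk $Q(t)$ and not the event hazard at $t$.

\begin{remark}[Arbitrary closed sets occur]
Take one event type and any closed $\T\subset[0,\tau]$ containing $\tau$. Let the censoring hazard be $1$ off $\T$ and any bounded measurable function of $(t,L)$ on $\T$. Let the event hazard be $1$ on $\T$. On each complementary interval, let it be any measurable function with values in $[0,2]$ whose time average is $1$ for every $L$. Then the conditional risk of a survivor is $1-e^{t-\tau}$ for $t\in\T$, and Assumptions~\ref{ass:switch} and~\ref{ass:drift}(b) hold. Neither hazard need have any regularity in $L$.
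\end{remark}

The working models enter the estimator through a finite list of candidate functions $\phi_1,\dots,\phi_K:\X\to[0,B]$. The sample is divided into $n/m$ batches of size $m\ge2$, where $m=n$ is allowed.

\begin{definition}[Complexity]\label{def:r}
Put $H_k=\log(km)$. For $h:\X\to[0,B]$, define
\[
r_m(h)=\min\bigg\{\frac{H_{k_0}}m+\Big(\sum_{l=1}^{\ell}d_l\Big)^2+\sum_{l=1}^{\ell}d_l\Big(\frac{H_{k_l}}m\Big)^{1/2}+\|h-\phi_{k_\ell}\|_1\bigg\}.
\]
The minimum is over $\ell\ge0$ and $k_0<\dots<k_\ell$, and $d_l=\max(\|\phi_{k_l}-\phi_{k_{l-1}}\|_2,1/m)$.
\end{definition}

For a class with entropy $\delta^{-p}$, $p<2$, a suitable list gives $r_m(h)=O(m^{-2/(2+p)})$; see Section~\ref{sec:lists}. This is the square of the usual rate for estimating $h$.

\subsection{Main results}

Let $\hat\psi_n$ and $\hat\sigma_n$ be the estimators of Section~\ref{sec:algorithm}. They use only the data, $B$, $m$ and the list. Put
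\[
\rho_m=r_m(Q^*)+r_m(\alpha^*)+\Big(\frac{\log m}{m}\Big)^{2/3}.
\]
Unless stated otherwise, $\lesssim$ denotes inequality up to a constant depending only on $B$ and $\Gamma$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:car}--\ref{ass:drift},
\begin{align}
\EE|\hat\psi_n-\psi|&\lesssim n^{-1/2}+\rho_m,\label{eq:risk}\\
\sqrt n\,\EE|\hat\psi_n-\psi-\mathbb P_nD^*|&\lesssim\sqrt n\,\rho_m+\{r_m(Q)+r_m(\alpha)+\rho_m\}^{1/2}.\label{eq:linear}
\end{align}
\end{theorem}

The complexities of the true $Q$ and $\alpha$ are not multiplied by $\sqrt n$. They need only tend to zero, and a list containing a growing part of a dense sequence achieves this at every distribution. Efficiency therefore follows from $\sqrt n\rho_m\to0$, a condition on the working models alone. The convergence of $r_m(Q)$ and $r_m(\alpha)$ is not uniform, but inference does not depend on it.

\begin{theorem}\label{thm:clt}
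Consider any sequence of distributions and lists satisfying Assumptions~\ref{ass:car}--\ref{ass:drift}, with $B$ and $\Gamma$ fixed and $\var(\xi)$ bounded away from zero. If $n/m\to\infty$ and $\sqrt n\,\rho_m\to0$, then
\[
\sqrt n\,(\hat\psi_n-\psi)/\hat\sigma_n\overset{\mathcal D}{\to}\mathcal N(0,1).
\]
\end{theorem}

The sequence is arbitrary, so Wald intervals have uniformly correct asymptotic coverage. In particular, $\T$ and the unmodeled parts of $Q$ and $\alpha$ may change with $n$.

The exponent $2/3$ arises as follows. The true regression is a martingale, so $Q^*$ stays close to it across a short gap in $\T$. Filling in all gaps shorter than $\eps$, and searching over the longer ones, gives terms of order $\eps$ and $\log m/(m\eps)$. Their sum is never $o(m^{-1/2})$. On the filled gaps, however, the intensity model is correct. Using this separately for each dyadic gap length replaces $\eps$ by $\eps^2$ at $\eps=(\log m/m)^{1/3}$.

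\subsection{Limits of the result}

\begin{proposition}\label{prop:lower}
Let $X(t)=(t,L)$, with $L$ uniform on $[0,1]$, and let $B=2$. In (a) and (b), fix $p>2$. The minimax absolute error for $\psi$ has the following lower bounds, up to positive constants.
\begin{enumerate}
\item[(a)] There are two classes with supremum-norm entropy $O(\delta^{-p})$ such that the error is at least $n^{-2/(2+p)}$, even if $Q$ and $\alpha$ are known to belong to them.
\item[(b)] There is such a class for $Q$ for which the error is at least $n^{-1/p}$ when $\alpha$ is unrestricted.
\item[(c)] If $\T$ may depend on $L$ in any measurable way, the error does not tend to zero, even if $\alpha^*$ is known and $Q^*$ is one of two known constants.
\end{enumerate}
\end{proposition}

The rate in (a) is slower than $n^{-1/2}$. Thus one correct model per instant suffices below the entropy exponent $2$, while two correct models at every instant need not suffice above it. The rate in (b) is attained by \eqref{eq:risk} with $m=n$ and Lemma~\ref{lem:entropy}.

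\section{Targeting algorithm}\label{sec:algorithm}

Within a batch, subjects are processed one at a time. For each subject we construct adapted processes $\hat\alpha$ and $\hat Q$, using the earlier subjects in the batch.

\subsection{Scores and clever covariates}

\begin{definition}[Scores]
Given $(\hat\alpha,\hat Q)$ and a bounded adapted $\theta$, put $I\theta(t)=\int_0^t\theta$ and
\[
Z^c(\theta)=\int_0^1w\theta\,(dN-Y\hat\alpha\,dt),\qquad Z^q(\theta)=\Phi(w\,I\theta,\hat Q).
\]
\end{definition}

Both scores are observable and linear in $\theta$. The first has mean zero if $\hat\alpha=\alpha$, and the second has mean zero if $\hat Q=Q$.

\begin{definition}[Clever covariates]\label{def:clever}
Partition $[0,1]$ into $m$ equal cells. An index $\beta$ consists of:
\begin{itemize}
\item a type, $c$ or $q$;
\item a nonempty union $\U$ of cells, with $J(\U)$ connected components;
\item a factor $b(t)$, equal to $1$ or to $e^{5Bt}$;
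\item a number $k\le K$ and a reference $x\in\{y,z,\phi_1(t),\dots,\phi_{k-1}(t)\}$, where $y$ and $z$ are placeholders for $\hat\alpha(t)$ and $\hat Q(t)$;
\item a sign and an integer $0\le j\le\lceil\log_2m\rceil$.
\end{itemize}
With $H_\beta=H_k+J(\U)\log m$ and $c_0=1/\{2e^B(B+2)\}$, define
\[
\theta_\beta(t;y,z)=\Big[\pm2^j(H_\beta/m)^{1/2}\,\1_\U(t)\,b(t)\,\{\phi_k(t)-x\}\Big]_{-c_0}^{c_0}.
\]
\end{definition}

\subsection{Feedback and update}

The algorithm maintains a probability vector $(p_\beta)$. At the start of each batch, $p_\beta\propto\exp(-5H_\beta)$. For the next subject, let $\Theta^c$ and $\Theta^q$ be the sums of $p_\beta\theta_\beta$ over indices of type $c$ and $q$. Define
\begin{align}
\hat Q(t)&=\big[m\,v(t-m^{-2})\big]_0^1,\label{eq:Qhat}\\
\hat\alpha(t)&=\min\big\{y\in[0,B]:\Theta^c(t;y,\hat Q(t))\le0\big\},\label{eq:ahat}\\
v(t)&=w(t)\int_0^t\Theta^q(s;\hat\alpha(s),\hat Q(s))\,ds,\qquad w(t)=\exp\int_0^t\hat\alpha.\label{eq:v}
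\end{align}
Here $v=0$ at negative times, and $\hat\alpha(t)=B$ if the set in \eqref{eq:ahat} is empty. Because of the delay in \eqref{eq:Qhat}, these equations are solved by substitution on successive intervals of length $m^{-2}$. Since $\Theta^c$ is continuous in $y$, the minimum exists when the set is nonempty, and it is measurable. The resulting processes are adapted. They are defined on $[0,1]$, but only their values up to $C\wedge1$ are used.

Write $\theta_\beta(t)=\theta_\beta(t;\hat\alpha(t),\hat Q(t))$, and let $Z_\beta$ be the score of $\theta_\beta$ of the type of $\beta$. Lemma~\ref{lem:capital} shows that $|Z_\beta|\le1/2$. Record $\varphi_i=\varphi(\hat\alpha,\hat Q)$ for this subject, multiply each $p_\beta$ by $1+Z_\beta$, and renormalize.

\subsection{Final estimation}

After all batches have been processed, put
\[
\hat\psi_n=\frac1n\sum_{i=1}^n\varphi_i,\qquad\hat\sigma_n^2=\frac1n\sum_{i=1}^n(\varphi_i-\hat\psi_n)^2 .
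\]
Batching is needed only in Theorem~\ref{thm:clt}, where it stabilizes the variance.

\section{Candidate functions}\label{sec:lists}

Interleaving a fixed number of lists increases $r_m$ by at most a constant factor relative to any one of them. We always include the first $m$ terms of a fixed enumeration of the rational-valued simple functions into $[0,B]$ over a countable algebra generating the $\sigma$-field of $\X$. For every $\mu$, these approximate every measurable $h:\X\to[0,B]$ in $L_1(\mu)$. Taking $\ell=0$ in Definition~\ref{def:r} shows that $r_m(h)\to0$.

In the corollaries we use $\lceil\log n\rceil$ batches and discard the fewer than $\lceil\log n\rceil$ subjects left over.

\subsection{Working models with polynomial entropy}

\begin{lemma}\label{lem:entropy}
Let $p>0$. Suppose that for each $\delta\in(0,1]$ we are given a set of at most $\exp(c\delta^{-p})$ functions, one of which is within $\delta$ of $h$ in $L_2(\mu)$. List these sets successively for $\delta=1,1/2,1/4,\dots$, down to order $1/m$. Then $r_m(h)=O(m^{-2/(2+p)})$ if $p<2$, and $r_m(h)=O(m^{-1/p})$ if $p>2$. The constants depend only on $c$ and $p$.
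\end{lemma}

Theorems~\ref{thm:main} and~\ref{thm:clt} now give the following.

\begin{corollary}\label{cor:entropy}
Fix $B$, $\Gamma$ and sets as in Lemma~\ref{lem:entropy} with $p<2$. Consider all distributions satisfying Assumptions~\ref{ass:car}--\ref{ass:drift} for which these sets approximate $Q^*$ and $\alpha^*$ as in the lemma. The estimator is uniformly root-$n$ consistent over this model and efficient at each of its members. Wald intervals are uniformly valid over the members with $\var(\xi)\ge v_0>0$.
\end{corollary}

\subsection{Working models with bounded sectional variation}

A function on $\R^D$ has sectional variation norm at most $M$ if $f(u)=\int\1\{s\le u\}\,d\nu(s)$ for a signed measure $\nu$ on $[-\infty,\infty)^D$ of total variation at most $M$. We use this representation as the definition; see Gill, van der Laan and Wellner (1995). The next lemma applies to any finite-dimensional summary of the history, and it places no condition on $\mu$.

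\begin{lemma}\label{lem:hal}
Let $V:\X\to\R^D$ and $\chi:\X\times\R\to[0,B]$ be known and measurable, with $\chi$ uniformly Lipschitz in its second argument. Under Assumption~\ref{ass:car}, a list can be built from $\lceil m^{3/4}\rceil$ separate subjects such that
\[
\EE\,r_m(h)=O\big\{(\log m/m)^{(D+1)/(2D+1)}\big\}
\]
whenever $h(x)=\chi(x,f(V(x)))$ and $f$ has sectional variation norm at most $M$. The constant depends only on $B$, $D$, $M$ and the Lipschitz constant. The list does not depend on $M$.
\end{lemma}

We return to Remark~\ref{rem:embed}. With $F_1$ the cumulative incidence of cause 1 and $S$ the survival function, the remaining risk is
\[
\mathsf r(t\mid a,L)=\{F_1(\tau\mid a,L)-F_1(t\mid a,L)\}/S(t\mid a,L).
\]

\begin{corollary}\label{cor:hal}
In the setting of Remark~\ref{rem:embed}, let $L$ have any distribution. Suppose that $\pi\ge\eta$ and that the total event hazard and the censoring hazard are at most $B_0$, with $\eta$ and $B_0$ known. For each $a$, suppose there are functions $f_1,\dots,f_4$ of sectional variation norm at most $M$ such that:
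\begin{enumerate}
\item[(i)] either $\mathsf r(0\mid a,L)=f_1(L)$ almost surely, or $\operatorname{logit}\pi(a\mid L)=f_2(L)$ almost surely;
\item[(ii)] for each $t\in[0,\tau]$, either $\mathsf r(t\mid a,L)=f_3(t,L)$ almost surely, or $\lambda^c(t\mid a,L)=f_4(t,L)$ almost surely.
\end{enumerate}
Then the estimators of $\Psi_\tau$ and of the average treatment effect, formed by combining the two arms, are uniformly root-$n$ consistent over this model and efficient at each of its members. Their Wald intervals are uniformly valid over the members with $\sum_a\EE\var(\xi^a\mid L)\ge v_0>0$.
\end{corollary}

Bounded sectional variation of the log event hazards implies the first alternatives in (i) and (ii). Bounded sectional variation of $\operatorname{logit}\pi$ and $\log\lambda^c$ implies the second alternatives. Rytgaard, Eriksson and van der Laan (2021) require both. Appendix C verifies these implications and shows that $D^*$ is their efficient influence function.

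\section{Concluding remarks}

Under our conditions, the time-wise robustness of the remainder \eqref{eq:remainder} carries over to efficiency and to uniform inference. The estimator never has to decide which working model is correct at a given time.

The results establish what is statistically attainable. The number of clever covariates is exponential in $m$, the constants are exponential in $B$, and $\hat\psi_n$ is not a substitution estimator. A practical version would need a fast way to evaluate $\Theta^c$ and $\Theta^q$. Efficiency refers to the nonparametric bound, and a restrictive working model can have a smaller bound. We do not know whether Assumption~\ref{ass:drift} can be removed, or whether the exponent $2/3$ is the best possible.

\section*{Appendix A}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}
\subsection*{Control of the scores}

Fix one batch, with subjects $i=1,\dots,m$, and let $\EE_{i-1}$ denote expectation given the earlier subjects. Let $\theta=(\theta_i)$ be a sequence in which $\theta_i$ is an adapted process of subject $i$ that may depend on the earlier subjects. For either score $Z$, define
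\[
\bar Z(\theta)=\frac1m\sum_i\EE_{i-1}Z_i(\theta_i),\qquad
\langle\theta,\tilde\theta\rangle=\frac1m\sum_i\EE_{i-1}\int_0^1G_iw_i\,\theta_i\tilde\theta_i\,dt .
\]
Extend the norms by $\|\theta\|_p^p=m^{-1}\sum_i\EE\int|\theta_i|^p\,dt$; these are nonrandom. Put $e_\alpha=\alpha-\hat\alpha$ and $e_Q=Q-\hat Q$. Assumption~\ref{ass:car} and \eqref{eq:identity} give
\begin{equation}\label{eq:means}
\bar Z^c(\theta)=\langle\theta,e_\alpha\rangle,\qquad
\bar Z^q(\theta)=\langle\theta,e_Q\rangle-\langle I\theta,e_\alpha e_Q\rangle .
\end{equation}
We have $e^{-B}\le Gw\le e^B$, $|Z^q(\theta)|\lesssim\int|\theta|\,dt$ and $(\int w\theta\,dN)^2=\int w^2\theta^2\,dN$. Consequently
\begin{equation}\label{eq:moments}
\EE|\bar Z(\theta)|\lesssim\|\theta\|_1,\qquad\frac1m\sum_i\EE\,Z_i(\theta_i)^2\lesssim\|\theta\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:capital}
Let $p^0_\beta$ be the initial probabilities and $W_i=\sum_\beta p_\beta^0\prod_{l\le i}(1+Z_{\beta,l})$. Then $|Z_{\beta,i}|\le1/2$ and $\EE W_m\le e$.
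\end{lemma}

\begin{proof}
If $|\theta|\le c_0$, then $|wI\theta|\le c_0e^B$ and $|(wI\theta)'|\le c_0e^B(B+1)\le1/2$. At most one of the first two terms of $\Phi$ is nonzero. Hence both scores are at most $c_0e^B(B+2)=1/2$ in absolute value.

By linearity, $W_i/W_{i-1}=1+Z^c(\Theta^c)+Z^q(\Theta^q)$, with $\Theta^c$ and $\Theta^q$ evaluated along $(\hat\alpha,\hat Q)$. By \eqref{eq:ahat} and continuity, at each time either $\Theta^c=0$, or $\Theta^c<0$ and $\hat\alpha=0$, or $\Theta^c>0$ and $\hat\alpha=B$. In each case $\Theta^ce_\alpha\le0$. Thus $\EE_{i-1}Z^c(\Theta^c)\le0$.

Next, $Z^q(\Theta^q)=\Phi(v,\hat Q)$ with $v$ from \eqref{eq:v}. Put $\bar v=v(C\wedge1)$. The first two terms of $\Phi(v,\hat Q)$ sum to at most $\max(\bar v,0)$, because $\xi$ and $\hat Q$ lie in $[0,1]$. Since $|v'|\le1/2$, we have $|\hat Q(t)-[mv(t)]_0^1|\le1/(2m)$. Therefore
\[
\int_0^1Y\hat Qv'\,dt\ge\int_0^{\bar v}[my]_0^1\,dy-\frac1{4m}\ge\max(\bar v,0)-\frac3{4m}.
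\]
So $Z^q(\Theta^q)\le1/m$ on every path, and $\EE W_m\le(1+1/m)^m\le e$.
\end{proof}

\begin{lemma}\label{lem:scores}
Let $\U$ be a union of at most $J$ intervals, $h:\X\to[0,B]$, $x\in\{\hat\alpha,\hat Q\}$ and $b\in\{1,e^{5Bt}\}$. Put $\rho=r_m(h)+J\log m/m$. For either score,
\[
\EE\big|\bar Z\{\1_\U b\,(h-x)\}\big|\lesssim\rho+\rho^{1/2}\|\1_\U(h-x)\|_2 .
\]
\end{lemma}

\begin{proof}
At most $(m+1)^{2J'}\le m^{4J'}$ unions of cells have $J'$ components. It follows that $\sum_\beta\exp(-5H_\beta)$ is bounded by an absolute constant, so $\log(1/p_\beta^0)\lesssim H_\beta$. For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$. Apply this to $\beta$ and to the index with the opposite sign, and use $\log W_m\le W_m$:
\[
\Big|\sum_iZ_{\beta,i}\Big|\le\log(1/p_\beta^0)+W_m+\sum_iZ_{\beta,i}^2 .
\]
By \eqref{eq:moments}, the martingale average $m^{-1}\sum_iZ_{\beta,i}-\bar Z(\theta_\beta)$ has mean absolute value $\lesssim m^{-1/2}\|\theta_\beta\|_2$. With Lemma~\ref{lem:capital}, this gives
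\[
\EE|\bar Z(\theta_\beta)|\lesssim H_\beta/m+\|\theta_\beta\|_2^2 .
\]
Write $\theta_\beta=[\kappa\vartheta]_{-c_0}^{c_0}$, with $\kappa=2^j(H_\beta/m)^{1/2}$. Then $|\theta_\beta|\le\kappa|\vartheta|$ and $|\kappa\vartheta-\theta_\beta|\le\kappa^2\vartheta^2/c_0$. By \eqref{eq:moments},
\[
\EE|\bar Z(\vartheta)|\lesssim(H_\beta/m)^{1/2}\big(2^{-j}+2^j\|\vartheta\|_2^2\big).
\]
Neither $\vartheta$ nor $H_\beta$ depends on $j$, and $\|\vartheta\|_2\lesssim1$. Minimizing over $j$ yields
\begin{equation}\label{eq:single}
\EE|\bar Z(\vartheta)|\lesssim(H_\beta/m)^{1/2}\max(\|\vartheta\|_2,1/m).
\end{equation}

We may assume that $\U$ is nonempty. Let $\U'$ be the union of the cells that meet $\U$. It has at most $J$ components, and $\U'\setminus\U$ has length at most $2J/m$. Replacing $\U$ by $\U'$ changes the left side of the claim by $O(\rho)$ and the norm on the right by $O(\rho^{1/2})$. So we may take $\U=\U'$.

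Choose a chain attaining $r_m(h)$ and write
\[
h-x=(\phi_{k_0}-x)+\sum_{l=1}^\ell(\phi_{k_l}-\phi_{k_{l-1}})+(h-\phi_{k_\ell}).
\]
We have $\|h-\phi_{k_0}\|_2\le\sum_ld_l+(B\|h-\phi_{k_\ell}\|_1)^{1/2}\lesssim\rho^{1/2}$. By \eqref{eq:single}, the first term contributes $\lesssim\rho+\rho^{1/2}\|\1_\U(h-x)\|_2$. The sum contributes
\[
\lesssim\sum_ld_l(H_{k_l}/m)^{1/2}+(J\log m/m)^{1/2}\sum_ld_l\le2\rho .
\]
The last term contributes $\lesssim\rho$ by \eqref{eq:moments}.
\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}\renewcommand\theequation{B.\arabic{equation}}
\subsection*{The second-order remainder}

\begin{lemma}\label{lem:gaps}
Under Assumptions~\ref{ass:switch} and~\ref{ass:drift}, there are at most countably many disjoint open intervals, called gaps, with the following properties. On the gaps, $\alpha=\alpha^*$. At almost every time outside them, $Q=Q^*$. If the size of a gap is defined as its length plus the supremum over it of $\|Q(t)-Q^*(t)\|_{L_2(P)}$, then the sizes sum to at most $\Gamma+2$.
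\end{lemma}

\begin{proof}
Under (a), take the interiors of the components of the complement of $\T$ and use $|Q-Q^*|\le1$.

Under (b), take the components of $(0,1)\setminus\overline\T$. If $s<t$ and $t\in\T$, then $Q(s)=\EE\{Q^*(t)\mid X(s)\}$, so
\[
\|Q(s)-Q^*(s)\|_{L_2(P)}\le\gamma(t)-\gamma(s).
\]
All but countably many $s\in\overline\T$ are continuity points of $\gamma$ and limits from the right of points of $\T$. At such $s$, $Q(s)=Q^*(s)$ almost surely. On a gap $(t_1,t_2)$ with $t_2<1$, the display gives the bound $\gamma(t_2+)-\gamma(t_1+)$. These bounds sum to at most $\Gamma$. On a gap ending at $1$, use the bound $1$. The lengths sum to at most $1$.
\end{proof}

Put $\eps=(\log m/m)^{1/3}$. Let $\U$ be the union of the gaps of size greater than $\eps$, and let $\V=[0,1]\setminus\U$. Each is a union of $\lesssim1/\eps$ intervals. Since $\log m/(m\eps)=\eps^2$, Lemma~\ref{lem:scores} applies to both with $\rho\lesssim\rho_m$, for $h=Q^*$ and for $h=\alpha^*$. Define
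\[
\zeta=\1_\U|e_\alpha|+\1_\V|e_Q|,\qquad e^*=\1_\V(Q-Q^*).
\]
Then $|e_\alpha e_Q|\le B\zeta$ and $\|e^*\|_2\le\eps\le\rho_m^{1/2}$.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{ass:car}--\ref{ass:drift}, $\|\zeta\|_2^2\lesssim\rho_m$ and $\EE|\langle e_Q,e_\alpha\rangle|\lesssim\rho_m$.
\end{lemma}

\begin{proof}
\emph{Step 1: the intensity.} Let $\U'$ be any union of at most $J$ gaps. By \eqref{eq:means},
\[
e^{-B}\|\1_{\U'}e_\alpha\|_2^2\le\EE\,\bar Z^c\{\1_{\U'}(\alpha^*-\hat\alpha)\}.
\]
Apply Lemma~\ref{lem:scores} and solve the resulting quadratic inequality:
\begin{equation}\label{eq:alpha}
\|\1_{\U'}e_\alpha\|_2^2\lesssim r_m(\alpha^*)+J\log m/m .
\end{equation}
In particular, $\|\1_\U e_\alpha\|_2^2\lesssim\rho_m$.

\emph{Step 2: the regression.} Let $y=\1_\V|e_Q|$, $\omega=Gw$ and $z(t)=\omega(t)^{1/2}e^{5Bt/2}y(t)$. For $s<t$ we have $\omega(t)/\omega(s)\le e^{B(t-s)}$. Hence, on every path,
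\[
B\int_0^1\omega(t)y(t)\int_0^te^{5Bs}y(s)\,ds\,dt
\le B\iint_{s<t}e^{-2B(t-s)}z(t)z(s)\,ds\,dt\le\frac12\int_0^1z^2,
\]
by Young's convolution inequality. Take $\theta=e^{5Bt}\1_\V e_Q$ in the second formula of \eqref{eq:means}. The integrand of the first term is $z^2$. In the second term, use $|e_\alpha e_Q|\le By+\1_\U|e_\alpha|$. We obtain
\[
\|y\|_2^2\lesssim\EE|\bar Z^q(\theta)|+\|y\|_2\,\|\1_\U e_\alpha\|_2 .
\]
Now $\theta=e^{5Bt}\1_\V(Q^*-\hat Q)+e^{5Bt}e^*$. By Lemma~\ref{lem:scores}, the first part contributes $\lesssim\rho_m+\rho_m^{1/2}(\|y\|_2+\eps)$ to $\EE|\bar Z^q(\theta)|$. The second part vanishes off $\V$, so by \eqref{eq:means} and the Cauchy--Schwarz inequality it contributes $\lesssim\eps\|\zeta\|_2$. With Step 1, this gives $\|y\|_2^2\lesssim\rho_m+\rho_m^{1/2}\|y\|_2$. Thus $\|\zeta\|_2^2\lesssim\rho_m$.

\emph{Step 3: decomposition of the remainder.} By \eqref{eq:means},
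\[
\langle e_Q,e_\alpha\rangle=\bar Z^c\{\1_\V(Q^*-\hat Q)\}+\bar Z^q\{\1_\U(\alpha^*-\hat\alpha)\}
+\langle I(\1_\U e_\alpha),e_\alpha e_Q\rangle+\langle e^*,e_\alpha\rangle .
\]
By Lemma~\ref{lem:scores} and Steps 1 and 2, the first two terms have mean absolute value $\lesssim\rho_m$. The third has mean absolute value $\lesssim\|\zeta\|_2^2\lesssim\rho_m$.

\emph{Step 4: the small gaps.} For $l\ge0$, let $\U_l$ be the union of the gaps with size in $(2^{-l-1}\eps,2^{-l}\eps]$. There are $\lesssim2^l/\eps$ such gaps, and $\|\1_{\U_l}e^*\|_2\le2^{-l}\eps$. Outside $\bigcup_l\U_l$, $e^*$ vanishes almost everywhere. By the Cauchy--Schwarz inequality and \eqref{eq:alpha},
\[
\EE|\langle e^*,e_\alpha\rangle|\lesssim\sum_{l\ge0}2^{-l}\eps\,\big\{r_m(\alpha^*)+2^l\eps^2\big\}^{1/2}\lesssim\rho_m.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Order the subjects batch by batch. Write $\varphi_i-\psi=\mathsf m_i+\mathsf b_i$, where $\mathsf b_i=\EE_{i-1}\varphi_i-\psi$. The $\mathsf m_i$ are bounded martingale differences. By \eqref{eq:remainder}, the average of $\mathsf b_i$ over a batch is $-\langle e_Q,e_\alpha\rangle$. Lemma~\ref{lem:bias} and $|e_\alpha e_Q|\le B\zeta$ give
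\begin{equation}\label{eq:b}
\EE\Big|\frac1n\sum_i\mathsf b_i\Big|\lesssim\rho_m,\qquad\frac1n\sum_i\EE\,\mathsf b_i^2\lesssim\rho_m .
\end{equation}
This proves \eqref{eq:risk}.

Assumptions~\ref{ass:switch} and~\ref{ass:drift}(a) always hold with $\Gamma=1$ for $(\T,Q^*,\alpha^*)=(\emptyset,[\phi_1]_0^1,\alpha)$ and for $([0,1],Q,\phi_1)$. For the first choice, \eqref{eq:alpha} gives $\|e_\alpha\|_2^2\lesssim r_m(\alpha)$. For the second, there are no gaps and $r_m(\phi_1)\le\log m/m$, so Lemma~\ref{lem:bias} gives $\|e_Q\|_2^2\lesssim r_m(Q)+\eps^2$. Since $\sup_t|w-1/G|\le e^B\int|e_\alpha|\,dt$,
\[
|\varphi(\hat\alpha,\hat Q)-\varphi(\alpha,Q)|\lesssim\int(|e_\alpha|+|e_Q|)\,dt+\int|e_Q|\,dN .
\]
The martingale differences $\mathsf m_i-D^*(O_i)$ therefore have average variance $\lesssim r_m(Q)+r_m(\alpha)+\rho_m$. Together with \eqref{eq:b}, this proves \eqref{eq:linear}.\qed

\subsection*{Proof of Theorem~\ref{thm:clt}}

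Let $V_n=n^{-1}\sum_i\EE_{i-1}\mathsf m_i^2$ and $s_n^2=\EE V_n$. Since $V_n$ is an average of $n/m$ independent bounded variables, $V_n-s_n^2\to0$ in probability.

We show that $s_n$ is bounded away from zero. Consider one subject, conditionally on the earlier ones. Let $\tilde Q$ be the c\`adl\`ag martingale of conditional means of $\xi$ in the usual augmentation of the filtration of $X$, with $\xi$ revealed at time $1$. Then $\tilde Q(t)=Q(t)$ almost surely for all but countably many $t$. Put $M^c=N-\int_0^\cdot Y\alpha\,dt$. Integration by parts gives
\begin{equation}\label{eq:mart}
\varphi(\hat\alpha,\hat Q)=\tilde Q(0)+\int Yw\,d\tilde Q-\int we_Q\,dM^c-\int Ywe_Qe_\alpha\,dt .
\end{equation}
By Assumption~\ref{ass:car}, $\tilde Q$ and $M^c$ are martingales when $N$ is added to the filtration. They have no common jumps, because the conditional law of $C$ has no atoms in $[0,1]$. The first three terms of \eqref{eq:mart} are therefore uncorrelated. Their sum has mean $\psi$ and variance at least
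\[
\var\tilde Q(0)+\EE\int Gw^2\,d[\tilde Q]\ge e^{-B}\var(\xi).
\]
The last term of \eqref{eq:mart} has average second moment $\lesssim\|\zeta\|_2^2\lesssim\rho_m\to0$. With \eqref{eq:b}, this gives $s_n^2\ge e^{-B}\var(\xi)-o(1)$.

The central limit theorem for bounded martingale differences whose normalized conditional variance tends to one (Hall and Heyde, 1980, Corollary 3.1) gives $n^{-1/2}\sum_i\mathsf m_i/s_n\to\mathcal N(0,1)$. By \eqref{eq:b}, $n^{-1/2}\sum_i\mathsf b_i\to0$ in probability. Finally, $n^{-1}\sum_i\mathsf m_i^2-V_n$ is an average of bounded martingale differences. This, \eqref{eq:b} and $\hat\psi_n-\psi\to0$ imply $\hat\sigma_n^2-s_n^2\to0$ in probability.\qed

\section*{Appendix C}
\subsection*{Proof of Lemma~\ref{lem:entropy}}

Truncate the functions to $[0,B]$. A function at resolution $\delta$ has $H_k=O(\delta^{-p}+\log m)$. Take the chain of nearest approximations to $h$, from resolution $\delta_0\asymp m^{-1/(2+p)}$ to resolution $\delta_1\le\delta_0$. Summing over dyadic $\delta$,
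\[
r_m(h)=O\Big(\delta_0^2+m^{-1/2}\sum_{\delta_1\le\delta\le\delta_0}\delta^{1-p/2}+\delta_1\Big).
\]
Take $\delta_1\asymp1/m$ if $p<2$ and $\delta_1\asymp m^{-1/p}$ if $p>2$.\qed

\subsection*{Proof of Lemma~\ref{lem:hal}}

\emph{The grid.} For each of the $n_0=\lceil m^{3/4}\rceil$ separate subjects, draw a uniform time $t$ and record $V(X(t))$ if $C>t$. In each coordinate, the grid consists of the recorded values and $\pm\infty$. Move every coordinate of a corner $s$ up to the smallest grid value that is at least as large. This maps $\nu$, $f$ and $h$ to $\nu'$, $f'$ and $h'$.

Let $\mu_j$ be the law of $V_j$ under $\mu$. The indicator $\1\{s\le u\}$ changes only if, for some $j$, we have $s_j\le u_j$ and no recorded $j$th coordinate lies in $[s_j,u_j]$. Each subject supplies such a value with probability at least $e^{-B}\mu_j[s_j,u_j]$. Since $\mu_j\{u\ge s_j:\mu_j[s_j,u]\le y\}\le y$,
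\[
\int_{u\ge s_j}\big(1-e^{-B}\mu_j[s_j,u]\big)^{n_0}d\mu_j(u)\le\int_0^1(1-e^{-B}y)^{n_0}dy\le e^B/n_0 .
\]
Hence $\EE\|h-h'\|_1=O(m^{-3/4})$.

\emph{The list.} For $J=1,2,4,\dots$, up to $m$, list all functions $\chi(\cdot,\tilde f(V))$ in which $\tilde f$ is a linear combination of at most $2(J+1)^D$ indicators with corners on the grid. The coefficients are multiples of $m^{-D-1}$ in $[-m,m]$. Level $J$ has log-cardinality $O(J^D\log m)$.

We approximate $f'$ by the sampling argument of Makovoz (1996). Group the corners by the vector with entries $\lfloor J\mu_j(-\infty,s_j)\rfloor$. There are at most $(J+1)^D$ groups, and two indicators in one group are at squared $L_2(\mu)$ distance at most $D/J$. Choose a representative $s^\circ$ in each group and write
\[
f'(u)=\int\1\{s^\circ\le u\}\,d\nu'(s)+\int\big(\1\{s\le u\}-\1\{s^\circ\le u\}\big)\,d\nu'(s).
\]
Estimate the second integral without bias from $(J+1)^D$ independent draws from the normalized measure $|\nu'|$. The expected squared error is at most $M^2DJ^{-D-1}$, so some realization achieves this. Its coefficients are at most $2M$ in absolute value, and rounding them costs $O(1/m)$. Thus, for $m\ge2M$, level $J$ contains a function within $O(J^{-(D+1)/2}+1/m)$ of $h'$. Smaller $m$ are covered by the constant.

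Chain these functions from $J_0\asymp(m/\log m)^{1/(2D+1)}$ to $J\asymp m^{2/(D+1)}$. Then
\[
r_m(h)=O\Big\{\frac{J_0^D\log m}m+J_0^{-D-1}+\Big(\frac{\log m}{mJ_0}\Big)^{1/2}+\|h-h'\|_1\Big\},
\]
and taking expectations proves the lemma.\qed

\subsection*{Proof of Corollary~\ref{cor:hal}}

Fix $a$ and take $V=(t,L)$. Let $f$ equal $f_1$ for $t<0$ and $f_3$ for $t\ge0$. It has a representing measure $\nu$ of total variation at most $3M$. Put
\[
Q^*(t)=\pi^*(a\mid L)\Big(\1\{T^a<t,\Delta^a=1\}+\1\{T^a\ge t\}[f(t,L)]_0^1\Big).
\]
Define $\alpha^*$ by the formulas of Remark~\ref{rem:embed}, with $\pi$ replaced by $\max(\operatorname{expit}f_2,\eta)$ and $\lambda^c$ by $[f_4]_0^{B_0}$. Both functions have the form required by Lemma~\ref{lem:hal}, and (i) and (ii) give Assumption~\ref{ass:switch}. For $s<t$,
\[
|Q^*(t)-Q^*(s)|\le|\nu|\big((s,t]\times[-\infty,\infty)^d\big)+\1\{s\le T^a<t\}.
\]
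The last term has conditional mean at most $B_0(t-s)$ given $X(s)$. So Assumption~\ref{ass:drift}(b) holds with $\Gamma=3M+B_0(1+\tau)$.

As $m\asymp n/\log n$, Lemma~\ref{lem:hal} gives $\sqrt n\,\EE\rho_m\to0$ uniformly over the model. Apply Theorem~\ref{thm:main} conditionally on the subjects used for the list, and take expectations. Omitting these $o(n)$ subjects changes $\mathbb P_nD^*$ by $o_P(n^{-1/2})$. Uniform root-$n$ consistency and efficiency follow for each arm, and hence for their sum. For the average treatment effect, take $\xi^a=\1\{T^a\le\tau,\Delta^a=1\}$ and subtract.

For the intervals, use the same batches and the same order in both arms, and apply $\hat\sigma_n$ to the sum or difference of the two $\varphi_i$. By Markov's inequality, $\sqrt n\rho_m$ lies below a deterministic null sequence with probability tending uniformly to one. The proof of Theorem~\ref{thm:clt} then applies, once the variance is bounded below. In \eqref{eq:mart}, the martingale integrals over $(0,\tau]$ for arm $a$ vanish unless $A=a$. They have mean zero given $L$, $A$ and the auxiliary exit times. They are therefore uncorrelated with those of the other arm and with all terms determined by time $0$. This gives $s_n^2\ge e^{-B}\sum_a\EE\var(\xi^a\mid L)-o(1)$.\qed

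\medskip
To identify $D^*$, set $(\hat\alpha,\hat Q)=(\alpha,Q)$ in \eqref{eq:mart}. Before time $0$, $\tilde Q=\pi^*(a\mid L)F_1(\tau\mid a,L)$. Afterwards, $d\tilde Q=\pi^*(a\mid L)\{(1-\mathsf r)\,dM_1-\mathsf r\,dM_2\}$, where $M_1$ and $M_2$ are the cause-specific martingales. For a subject at risk, $Y/G=\1\{A=a\}/\{\pi(a\mid L)S^c(t\mid a,L)\}$, with $S^c$ the censoring survival function. These are the clever covariates and weights of Rytgaard, Eriksson and van der Laan (2021).

Finally, $\1\{s\le u\}\1\{\tilde s\le u\}=\1\{s\vee\tilde s\le u\}$, so the sectional variation norm is submultiplicative. Bounded sectional variation is therefore preserved by products and exponentials. It is also preserved by integration in $t$ over $[0,\tau]$. This proves the implications stated after Corollary~\ref{cor:hal}.

\section*{Appendix D}
\subsection*{Proof of Proposition~\ref{prop:lower}}

We compare two mixtures, following Robins and Ritov (1997) and Robins et al.\ (2009). Let $0<\epsilon\le\delta\le1/4$ and $\sigma\in\{-1,1\}$. Let $s$ be one of the first $K_n=\lceil16\exp(4n\delta^2)\rceil$ Rademacher functions on $[0,1]$. These take the values $\pm1$, have mean zero and are orthonormal. Let $\xi$ be binary, with
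\[
P(R=1\mid L,\xi)=\frac{1+\delta s(L)}2,\qquad
Q=\frac12\Big\{1+\frac{\sigma\epsilon s(L)}{1+\delta s(L)}\Big\}.
\]
Given $R=0$, let $C$ be an independent uniform variable. As in Remark~\ref{rem:embed}, $\alpha\le2$, and $\alpha$ is a Lipschitz function of $P(R=1\mid L)$. The target is
\[
\psi=\frac12-\frac{\sigma\epsilon\delta}{2(1-\delta^2)} .
\]

Let $P_0$ be the law with $\epsilon=\delta=0$. The likelihood ratio of one observation to $P_0$ is $1+s(L)\eta_\sigma$. Here $\eta_\sigma=-\delta$ if $R=0$, and $\eta_\sigma=\delta+\sigma\epsilon(2\xi-1)$ if $R=1$. Under $P_0$, $\eta_\sigma$ is independent of $L$, and $|\eta_\sigma|\le2\delta$. By orthonormality, the uniform mixture over $s$ of the $n$-sample laws has chi-squared divergence from $P_0^n$ equal to
\[
\{(1+\EE_0\eta_\sigma^2)^n-1\}/K_n\le1/16 .
\]
The mixtures for $\sigma=1$ and $\sigma=-1$ are thus within total variation distance $1/4$. Every estimator therefore errs by at least $\epsilon\delta/2$, with probability at least $3/8$, under some member of the family.

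For (a), take $\epsilon=\delta=n^{-1/(2+p)}/4$, and let each class be the union over $n$ of the resulting functions. The $n$th family lies within $O(n^{-1/(2+p)})$ of the nuisance parameters of $P_0$ in supremum norm. At resolution $u$, only the families with $n=O(u^{-2-p})$ need to be covered separately. Their union has log-cardinality $O(u^{-p})$.

For (b), take $\delta=1/4$ and $\epsilon=n^{-1/p}/4$. At resolution $u$, only the families of regressions with $n=O(u^{-p})$ need to be covered separately, and their union again has log-cardinality $O(u^{-p})$.

For (c), take $\epsilon=\delta=1/4$. Where $s(L)=1$, $\alpha$ equals the fixed intensity corresponding to $P(R=1\mid L)=5/8$. Where $s(L)=-1$, $Q$ equals $1/3$ or $2/3$, according to $\sigma$.\qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.
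\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.
\item Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\item Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.
\item Cesa-Bianchi, N. and Lugosi, G. (1999). On prediction of individual sequences. \emph{Ann. Statist.} 27, 1865--1895.
\item Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66, 321--352.
\item D\'iaz, I. (2019). Statistical inference for data-adaptive doubly robust estimators with survival outcomes. \emph{Stat. Med.} 38, 2735--2748.
\item Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. \emph{Biometrika} 85, 379--390.
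\item Gill, R. D., van der Laan, M. J. and Wellner, J. A. (1995). Inefficient estimators of the bivariate survival function for three models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 545--597.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.
\item Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
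\item Makovoz, Y. (1996). Random approximants and neural networks. \emph{J. Approx. Theory} 85, 98--109.
\item Pham, K., Hirshberg, D. A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.
\item Qiu, H., Carone, M., Luedtke, A. and Gilbert, P. B. (2025). Sequentially doubly robust estimation of conditional survival probability with time-varying covariates. arXiv:2510.10372.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
\item Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
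\item Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
\item Rytgaard, H. C. W., Eriksson, F. and van der Laan, M. J. (2021). Estimation of time-specific intervention effects on continuously distributed time-to-event outcomes by targeted maximum likelihood estimation. arXiv:2106.11009.
\item Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Ann. Statist.} 50, 2469--2491.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item van der Laan, M. J. (2014). Targeted estimation of nuisance parameters to obtain valid statistical inference. \emph{Int. J. Biostat.} 10, 29--57.
\item van der Laan, M. J. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{Int. J. Biostat.} 13(2).
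\item Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280.
\item Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In \emph{Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics}.
\item Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602.
\item Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\end{list}

\end{document}
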